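# Reconstruction from a single neuron and a sampling threshold for propagation of chaos in networks with white-noise conductances

Claude

*Autonomous unpublished manuscript*

## Abstract

We ask how far propagation of chaos can be strengthened for the networks of Hodgkin-Huxley and FitzHugh-Nagumo neurons of Baladron, Fasoli, Faugeras and Touboul. The synapses are chemical, and both the maximum conductances and the external currents carry white noise of positive intensity. For one population of any finite size $N$, we prove that the potential of a single neuron, observed exactly on an arbitrarily short interval, almost surely determines the potentials and synaptic variables of all the neurons at each time of that interval, up to relabelling. With the synaptic channel noise of their model, it determines the whole trajectories of these variables. This extends to several populations under a rank condition.

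We then find the resolution at which independence is lost. Consider one population of FitzHugh-Nagumo neurons with this channel noise and i.i.d. sub-Gaussian initial conditions, and record $k$ neurons at $n$ equally spaced times. The total variation distance between the law of the record and its mean-field prediction is $O(\sqrt{kn/N})$. It tends to $1$ when $N$ and $kn/N$ tend to infinity. In the latter regime, if $k\ge2$, the recorded neurons are asymptotically singular with respect to every family of independent neurons.

**AMS subject classification:** 60K35, 60H07, 60G35, 92B20

**Keywords and phrases:** Propagation of chaos, Total variation, Quadratic variation, Observability, Hodgkin-Huxley neurons, FitzHugh-Nagumo neurons.

## 1 Introduction

Mean-field theory replaces a large assembly of interacting neurons by independent copies of one nonlinear process. Baladron, Fasoli, Faugeras and Touboul [2] developed this description for conductance-based neurons, and related the resulting independence to the efficiency of neural coding. Their notion of independence is convergence in law of finitely many trajectories to a product measure.

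For many particle systems much more is true. When the interaction acts only through the drift and the noise is nondegenerate, whole trajectories become independent in total variation [12, 13]. The model of [2] has a feature that these results exclude. Its maximum conductances fluctuate, so the mean synaptic activity enters the diffusion coefficient of each potential. Comparing quadratic variations shows at once that a network trajectory can be told apart from a mean-field one. That remark says little about how much one neuron reveals about another, or about records made of finitely many samples.

We answer both questions, under the hypotheses of section 3.1.

1. In a one-population network of either type, one potential determines the potentials of all the neurons, for every $N$ (theorem 1). With synaptic channel noise and exchangeable neurons, the conditional law of one trajectory given another is carried by $N-1$ paths (corollary 5).
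2. In a one-population FitzHugh-Nagumo network with channel noise, chaos holds in total variation for $k$ neurons sampled $n$ times when $kn\ll N$. It fails completely when $kn\gg N$ (theorem 6).

Section 2 describes the models and earlier work. Section 3 states the two theorems and proves the first. Section 4 discusses their scope, and appendix A proves the second.

## 2 Conductance-based networks with noisy synapses

### 2.1 The network equations

There are $N$ neurons in $P$ populations of sizes $N_\gamma\ge1$, and $p(i)$ is the population of neuron $i$. Each neuron has a potential $V^i$ and a synaptic variable $y^i$. Put $m^\gamma_t=N_\gamma^{-1}\sum_{p(j)=\gamma}y^j_t$. For $p(i)=\alpha$, the model of [2] with "simple" conductance variation reads

$$
\begin{aligned}
dV^i_t&=\mathcal I^i_t\,dt+\sum_{\gamma=1}^P\sigma^J_{\alpha\gamma}\,(V^i_t-V^{\alpha\gamma}_{\rm rev})\,m^\gamma_t\,dB^{i,\gamma}_t+\sigma_\alpha\,dW^i_t,\\
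dy^i_t&=\big(a^\alpha_rS_\alpha(V^i_t)(1-y^i_t)-a^\alpha_dy^i_t\big)dt+\sqrt{A_\alpha(V^i_t,y^i_t)}\;dW^{i,y}_t .
\end{aligned}\tag{1}
$$

The Brownian motions are independent. As in [3], we let the reversal potential depend on both populations. The constants $a_r^\alpha,a_d^\alpha$ are positive, $S_\alpha$ is an increasing logistic function with limits $0$ and $T^\alpha_{\max}>0$, and

$$
A_\alpha(v,y)=\big(a^\alpha_rS_\alpha(v)(1-y)+a^\alpha_dy\big)\chi(y)^2,\qquad \chi(y)=\chi_0\exp\Big(-\frac{\kappa}{2y(1-y)}\Big)\mathbf 1_{(0,1)}(y).
$$

This is the cut-off of [2], with $\kappa>0$ and $\chi_0\ge0$. The case $\chi_0=0$ is that of synapses without channel noise.

Itô's formula shows that $\log y^i$ and $\log(1-y^i)$ have drifts bounded below and bounded diffusion coefficients. Hence $y^i$ stays in $(0,1)$ if it starts there. For a given initial law, the laws of $y^i_t$ are tight in $(0,1)$, uniformly in $N$ and in $t\le T$.

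### 2.2 Hodgkin-Huxley and FitzHugh-Nagumo neurons

The type of neuron enters (1) only through the current $\mathcal I^i$. For Hodgkin-Huxley neurons it is the sum of the applied, ionic and mean synaptic currents, with the capacitance absorbed in the constants. For one population of FitzHugh-Nagumo neurons we drop the population indices and write $m^N$ for the mean of the $y^j$. Then

$$
\mathcal I^i_t=V^i_t-\tfrac13(V^i_t)^3-w^i_t+I(t)+J\,m^N_t(V^i_t-V_{\rm rev}),\qquad dw^i_t=c\,(V^i_t+a-bw^i_t)\,dt,\tag{2}
$$

where $b,c>0$, $I$ is continuous and $J$ has either sign. The mean-field neuron $(\bar V,\bar w,\bar y)$ solves the same equations with $m^N_t$ replaced by $m_t=\mathbb E\bar y_t$.

### 2.3 Earlier work: a short overview

Bossy, Faugeras and Talay [3] pointed out that the general hypotheses of [2] do not ensure uniqueness of the limit. They proved propagation of chaos under a one-sided Lipschitz condition, by the coupling method of Sznitman [16].

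For interactions in the drift, Lacker [12] obtained convergence in total variation on path space, and Jabir [10] gave rates. Lacker [13] then found the optimal relative entropy $O(k^2/N^2)$ for $k$ particles. Grass, Guillin and Poquet [9] proved this rate with an interaction in the diffusion coefficient. Their result concerns one time marginal of a uniformly elliptic system on the torus, and requires this interaction to be small. We know of no earlier result that locates the transition between one time marginal and the whole trajectory.

It is well known in filtering theory that quadratic variation can reveal hidden variables [11, 5]. The work closest to theorem 1 is that of Clark and Crisan [4], who study when a diffusion is identified by a function of it. In the Euclidean setting and for an analytic function, their criterion is the absence of affine isometries preserving that function. Here the diffusion matrix depends on the state, couples all the neurons and may be degenerate. Our task is to show, for every $N$, that relabelling is the only ambiguity.

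## 3 Limits of the mean-field independence

### 3.1 Setting and assumptions

Fix a nonempty set $\mathcal R$ of recorded neurons and times $0\le T_0<T_1$. Let $\mathcal O$ be the completed $\sigma$-field generated by the $V^i_t$ with $i\in\mathcal R$ and $t\in[T_0,T_1]$. Define the polynomials $\pi_{\alpha\gamma}(v)=(\sigma^J_{\alpha\gamma})^2(v-V^{\alpha\gamma}_{\rm rev})^2$.

**(H1) Noisy input.** Equation (1) holds for all $t\geq 0$ with continuous adapted currents $\mathcal I^i$. Moreover $\sigma_\alpha>0$ and $y^i_0\in(0,1)$.

**(H2) Rank condition.** If $\sum_\gamma c_\gamma\pi_{p(i)\gamma}$ is the zero polynomial for every $i\in\mathcal R$, then all the $c_\gamma$ vanish.

**(H3) FitzHugh-Nagumo network** (for theorem 6 only). There is one population, and (2) holds. The initial conditions are i.i.d., with a law that does not depend on $N$, and $\mathbb E\exp(c_0(V_0^2+w_0^2))<\infty$ for some $c_0>0$.

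A single recorded neuron satisfies (H2) if $P=1$ and $\sigma^J>0$. It also does if $P\le3$, its synapses are all noisy and their reversal potentials are distinct. If the reversal potential depends only on $\alpha$, as in [2], it suffices to record one neuron per population, provided that the matrix $((\sigma^J_{\alpha\gamma})^2)$ is invertible.

### 3.2 Reconstruction of the network

**Theorem 1.** *Assume (H1) and (H2), and let $\gamma$ be any population.*

*(i) For every $t\in[T_0,T_1]$, the measure $\sum_{p(j)=\gamma}\delta_{(V^j_t,y^j_t)}$ is $\mathcal O$-measurable.*

*(ii) If $\chi_0>0$, so is the measure $\sum_{p(j)=\gamma}\delta_{(V^j,y^j)}$ on $C([T_0,T_1];\mathbb R^2)$.*

Let $X_t=(V^j_t,y^j_t)_{j\le N}$, with values in $\mathcal M=(\mathbb R\times(0,1))^N$. We regard $m^\gamma$ as a function on $\mathcal M$ and put

$$
D_j=\sigma_{p(j)}^2+\sum_\gamma\pi_{p(j)\gamma}(v_j)(m^\gamma)^2,\qquad A_j=A_{p(j)}(v_j,y_j),
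$$

$$
\Gamma(F,G)=\sum_j\big(D_j\,\partial_{v_j}F\,\partial_{v_j}G+A_j\,\partial_{y_j}F\,\partial_{y_j}G\big).
$$

Then $d\langle F(X),G(X)\rangle_t=\Gamma(F,G)(X_t)\,dt$. We call a smooth function $F$ on $\mathcal M$ *visible* if $F(X_t)$ is $\mathcal O$-measurable for all $t\in[T_0,T_1]$.

**Lemma 2.** *(a) If $F$ and $G$ are visible, so is $\Gamma(F,G)$.*

*(b) Let $\mathcal K\subset\mathcal M$ be open and let $\mathbf F$ be a countable family of visible functions. Let $\Phi$ be a continuous map from $\mathcal K$ to a Polish space, constant on the level sets of $\mathbf F|_{\mathcal K}$. Then $\Phi(X_t)$ is $\mathcal O$-measurable for each $t\in[T_0,T_1]$ such that $X_t\in\mathcal K$ almost surely.*

*(c) Let $G$ be smooth. Suppose that, for each $y$, the function $v\mapsto G(v,y)$ is real analytic and not identically zero. Then for almost every $t$ we have $G(X_t)\ne0$ almost surely.*

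*Proof.* (a) The covariation is a limit in probability of sums of products of increments, and it has a continuous time derivative.

(b) Write $\Phi=\tilde\Phi\circ\mathbf F$. The map $\tilde\Phi$ is continuous on the image of each compact subset of $\mathcal K$. It is therefore Borel on the $\sigma$-compact set $\mathbf F(\mathcal K)$.

(c) By the occupation formula, $\int\mathbf 1_{\{G(X_t)=0\}}\Gamma(G,G)(X_t)\,dt=0$. Since $D_j>0$, for almost every $(t,\omega)$ the equality $G(X_t)=0$ forces $\partial_{v_j}G(X_t)=0$ for all $j$. Apply this to each $v$-derivative of $G$ and use analyticity. ∎

The next lemma is the main step. We drop the population index, and sums run over one population.

**Lemma 3.** *Let $\chi_0>0$. The numbers $F_r=\sum_j\big((A\partial_y)^ry\big)(v_j,y_j)$, $r\ge0$, determine the $v_j$ up to a permutation.*

*Proof.* Set $z=1-y$. Then $A=(1+\beta z)\,\omega(z)$, where

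$$
\beta=a_rS(v)/a_d-1>-1,\qquad \omega(z)=a_d\chi_0^2\exp\Big(-\frac\kappa z-\frac\kappa{1-z}\Big).
$$

As $\beta$ is strictly increasing in $v$, it suffices to determine the $\beta_j$.

Let $z_j(s)$ solve $\dot z=-(1+\beta_jz)\omega(z)$ with $z_j(0)=1-y_j$. The function $\sum_j(1-z_j(s))$ is real analytic on $\mathbb R$, and its derivatives at $0$ are the $F_r$. So the $F_r$ determine it everywhere. We study it at the times $s_\varepsilon=\varepsilon^2/(\kappa\,\omega(\varepsilon))$ as $\varepsilon\downarrow0$.

Write $u(x)=\varepsilon+\varepsilon^2x/\kappa$. For complex $|\zeta|\le1$ and $|\eta|\le1/4$, define

$$
\Phi_\varepsilon(\zeta,\eta)=\int_\zeta^{\kappa/\varepsilon}\frac{\omega(\varepsilon)}{\omega(u(x))}\,\frac{dx}{1+\eta(1+\varepsilon x/\kappa)},
$$

integrating from $\zeta$ to $0$ and then along the real axis. On this path,

$$
\frac{\omega(\varepsilon)}{\omega(u(x))}=\exp\Big(-\frac{x}{1+\varepsilon x/\kappa}+O(\varepsilon)\Big),\qquad |1+\varepsilon x/\kappa|\le2 .
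$$

By dominated convergence, the holomorphic functions $\Phi_\varepsilon$ converge uniformly to $e^{-\zeta}/(1+\eta)$. By Rouché's theorem, for small $\varepsilon$ the equation $\Phi_\varepsilon(\zeta,\eta)=1$ has exactly one root $\zeta_\varepsilon(\eta)$ in the unit disc. This root is holomorphic in $\eta$, real for real $\eta$, and converges uniformly to $-\log(1+\eta)$. Thus

$$
\zeta_\varepsilon(\eta)=\sum_{r\ge0}c_r(\varepsilon)\eta^r,\qquad |c_r(\varepsilon)|\le4^r,\qquad c_r(\varepsilon)\to\frac{(-1)^r}r\quad(r\ge1).\tag{3}
$$

Separation of variables gives

$$
s_\varepsilon=\int_{z_j(s_\varepsilon)}^{z_j(0)}\frac{du}{(1+\beta_ju)\,\omega(u)} .
$$

The part of this integral from $2\varepsilon$ to $z_j(0)$ is $O(e^{\kappa/(2\varepsilon)})$, while $s_\varepsilon$ is of order $\varepsilon^2e^{\kappa/\varepsilon}$. Write $z_j(s_\varepsilon)=u(\zeta_j)$ and change variables in the remaining part. This yields

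$$
\Phi_\varepsilon(\zeta_j,\varepsilon\beta_j)=1+O(e^{-\kappa/(3\varepsilon)}).
$$

Here the integral defining $\Phi_\varepsilon(\cdot,\varepsilon\beta_j)$ is extended to all real $\zeta$ with $u(\zeta)\in(0,1)$. It is decreasing, and for small $\varepsilon$ its derivative is at most $-1/4$ on $[-1,1]$. Hence $\zeta_j=\zeta_\varepsilon(\varepsilon\beta_j)+O(e^{-\kappa/(3\varepsilon)})$.

Now take a second configuration $(v_j',y_j')$ with the same $F_r$. Then

$$
\sum_{r\ge1}c_r(\varepsilon)\,\varepsilon^r\sum_j\big(\beta_j^r-\beta_j'^{\,r}\big)=O(e^{-\kappa/(3\varepsilon)}).
$$

Suppose that some inner sum is nonzero, and let $r$ be the first such index. By (3), the left side is equivalent to a nonzero multiple of $\varepsilon^r$, a contradiction. All power sums therefore agree, and Newton's identities finish the proof. ∎

To follow individual neurons in time, we need to know that they do not meet.

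**Lemma 4.** *Let $\chi_0>0$ and $i\ne j$. Almost surely, $(V^i_t,y^i_t)\ne(V^j_t,y^j_t)$ for all $t>0$.*

*Proof.* Consider the planar process

$$
U=\Big(\frac{V^i-V^j}{\sqrt{D_i+D_j}},\ \frac{y^i-y^j}{\sqrt{A_i+A_j}}\Big).
$$

Localise so that $X$ stays in a compact subset of $\mathcal M$ and the currents are bounded. Then $U$ has bounded drift and $d\langle U\rangle=(\mathrm{Id}+O(|U|))\,dt$. The drift of $-\log|U|$ is $O(1/|U|)$, since the logarithm is harmonic. The drift of $|U|$ is $1/(2|U|)+O(1)$.

For large $K$, the process $-\log|U|-K|U|$ is therefore bounded below and has a drift bounded above. By optional stopping, $U$ cannot reach $0$ from a nonzero value. Lemma 2(c) shows that $U_s\neq0$ almost surely for arbitrarily small times $s$. ∎

*Proof of theorem 1.*

*The population means.* For $i\in\mathcal R$, the functions $v_i$ and $D_i=\Gamma(v_i,v_i)$ are visible. If $F$ is visible, so is $\partial_{v_i}F=\Gamma(F,v_i)/D_i$. Hence $\partial_{v_i}D_i$ and $\partial^2_{v_i}D_i$ are visible. By Taylor's formula these functions determine the quadratic polynomial $\sum_\gamma(m^\gamma)^2\pi_{p(i)\gamma}$. By (H2) and lemma 2(b), each $m^\gamma$ is visible.

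Fix a population and drop its index. The function $F_0=\sum_jy_j$ is visible.

*The case $\chi_0>0$.* Since $F_{r+1}=\Gamma(F_0,F_r)$, all the $F_r$ are visible. By lemmas 3 and 2(b), so is $G_f=\sum_jf(v_j)$ for every polynomial $f$. With $q(y)=(1-y)\chi(y)^2$, we have

$$
\Gamma(G_f,F_1)=a_r\sum_jf'(v_j)\,D_j\,S'(v_j)\,q(y_j).
$$

A finitely supported measure is determined by its moments, and $D_jS'(v_j)$ is a positive function of $v_j$ and of the $m^\gamma$. These visible functions therefore determine $\sum_jq(y_j)\delta_{v_j}$. It follows that $H_f=\sum_jf(v_j)q(y_j)$ is visible, and so is

$$
\Gamma(H_f,F_0)=\sum_jf(v_j)\,A_j\,q'(y_j).
$$

On the open set $\mathcal K$ where the $v_j$ are distinct, we thus know, for each $v_j$, the value $q(y_j)$ and the sign of $q'(y_j)$. Since $\log q$ is strictly concave, this determines $y_j$. Parts (b) and (c) of lemma 2 give (i) for almost every $t$, and continuity gives it for all $t$.

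A finite family of continuous paths that do not meet on $(T_0,T_1]$ is determined, up to a permutation, by its unordered positions at a countable dense set of times. This correspondence has a Borel inverse by the Lusin-Souslin theorem. Lemma 4 then yields (ii).

*The case $\chi_0=0$.* Now $F_0(X_t)$ is continuously differentiable in time. Differentiating shows that $F=\sum_j\varphi_j$ is visible, where $\varphi_j=(1-y_j)S(v_j)$.

The vector fields $\partial_j=\sqrt{D_j}\,\partial_{v_j}$ commute, and $\Gamma(F,G)=\sum_j\partial_jF\,\partial_jG$. Put $e_j=\partial_j^2\varphi_j$ and $Y_r=\sum_je_j^r(\partial_j\varphi_j)\partial_j$. Then $Y_0G=\Gamma(F,G)$, and expanding the derivatives gives

$$
2\,Y_{r+1}G=Y_r\Gamma(F,G)-\Gamma(F,Y_rG)+\Gamma(Y_rF,G).
$$

By induction, each $Y_r$ maps visible functions to visible functions. In particular the following are visible for $r\ge0$ and $l\ge1$:

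$$
Y_rY_0^{\,l-1}F=\sum_je_j^r\,c_{j,l},\qquad c_{j,l}=\big((\partial_j\varphi_j)\partial_j\big)^l\varphi_j .
$$

Note that $c_{j,1}>0$. On the open set $\mathcal K$ where the $e_j$ are distinct, these moments therefore determine the sequences $(c_{j,l})_{l\ge1}$ up to a permutation of the indices $j$.

Write $D_j=D(v_j)$, the means $m^\gamma$ being fixed. The $c_{j,l}$ are the derivatives at $0$ of the analytic function $s\mapsto(1-y_j)S(v(s))$, where

$$
\dot v=(1-y_j)D(v)S'(v),\qquad v(0)=v_j .
$$

This function increases from $0$ to $(1-y_j)T_{\max}$ as $s$ runs over $\mathbb R$. Its limit at $-\infty$ fixes the additive constant. Its limit at $+\infty$ then gives $y_j$, and its value at $0$ gives $v_j$.

It remains to apply lemma 2(c) to $e_i-e_j$. The coordinate $\int dv/\sqrt{D(v)}$ ranges over all of $\mathbb R$, and $S$ is bounded and nonconstant. Its second derivative in this coordinate is thus nonconstant, so $e_i-e_j$ is not identically zero in $v$. We conclude as before. ∎

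The construction uses no knowledge of the currents $\mathcal I^i$. It has the following consequence for two neurons.

**Corollary 5.** *Assume (H1), $P=1$, $N\ge2$, $\sigma^J>0$ and $\chi_0>0$, and suppose that the potentials are exchangeable. On $C([T_0,T_1])$, the conditional law of $V^2$ given $V^1$ is*

$$
\frac1{N-1}\sum_{j=2}^N\delta_{V^j}.
$$

*The law of $(V^1,V^2)$ is singular with respect to every product probability measure.*

*Proof.* The displayed measure is a function $\Psi(V^1)$ by theorem 1. Exchangeability identifies it with the conditional law.

Given $\nu_1\otimes\nu_2$, consider the pairs $(f,g)$ such that $g$ is an atom of $\Psi(f)$ but not of $\nu_2$. This set is null for $\nu_1\otimes\nu_2$ by Fubini's theorem. It contains $(V^1,V^2)$ almost surely, because $V^2_{T_1}$ has no atom (see the remark after lemma 9). ∎

### 3.3 The sampling threshold

Fix $T>0$ and let $t_l=lT/n$. For $1\le k\le N$, let $\mathsf P^N_{k,n}$ be the law of $(V^i_{t_l})_{i\le k,\,1\le l\le n}$. Let $\mathsf Q_n$ be the law of $(\bar V_{t_l})_{1\le l\le n}$. We normalise the total variation distance so that its maximum is $1$.

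**Theorem 6.** *Assume (H1) and (H3).*

*(i) There is a constant $C$, independent of $N$, $k$ and $n$, such that*

$$
d_{TV}\big(\mathsf P^N_{k,n},\mathsf Q_n^{\otimes k}\big)\le C\sqrt{kn/N}.
$$

*(ii) Suppose that $\sigma^J>0$ and $\chi_0>0$. If $N\to\infty$ and $kn/N\to\infty$, this distance tends to $1$. If moreover $k\ge2$, then*

$$
\inf_{\nu_1,\dots,\nu_k}d_{TV}\big(\mathsf P^N_{k,n},\nu_1\otimes\dots\otimes\nu_k\big)\to1,
$$

*where the infimum is over all probability measures on $\mathbb R^n$.*

The proof is given in appendix A.

## 4 Discussion and conclusion

Under (H1) and (H3), with noisy conductances and channel noise, two neurons converge in law to independent processes. Yet for every finite $N$, the second trajectory is one of $N-1$ functions of the first. No rate of convergence in total variation or relative entropy is possible on path space, whichever product measure is proposed as the approximation.

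The noise on the conductances is responsible. When $\sigma^J=0$, the proof of theorem 6 gives the bound $C\sqrt{k/N}$ for whole trajectories (section A.3).

Theorem 6 says what remains of independence. Below the threshold, no statistical test can separate the recorded neurons from independent mean-field neurons. Above it, a test based on squared increments does so. Only the total number $kn$ of measurements matters, so sampling two neurons faster has the same effect as recording more neurons.

These results have limits. Theorem 1 concerns exact observation, and we claim no stability for the reconstruction. Its proof uses the explicit cut-off of [2], or no channel noise at all. It does not apply to the sign-preserving conductances of [2], which enter only the drift of the potential. Theorem 6 is proved for one FitzHugh-Nagumo population. We have not determined the limit in the window $kn\asymp N$, or the best exponent in part (i).

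## A Proof of theorem 6

We translate the potential so that $V_{\rm rev}=0$ and write $\sigma_J$ for $\sigma^J$. The current in (2) is denoted by $f(t,V,w,m^N)$. Constants may depend on $T$, the model, the initial law and the exponent $p$ of the norm $\|\cdot\|_p$ in $L^p(\Omega)$. They never depend on $N$, $k$, $n$ or $\varepsilon$. Estimates hold for all $t\le T$ and all finite $p\geq1$.

### A.1 Stability estimates

Call a neuron *driven by $\mu$* if $m^N$ is replaced in its equations by a continuous adapted process $\mu$ with values in $[0,1]$. For such a neuron, $Y=V^2+w^2$ satisfies

$$
dY\le(C-V^4/2)\,dt+dM,\qquad d\langle M\rangle\le C(1+V^4)\,dt,
$$

with $M$ a local martingale. For small $c_1>0$, the process $\exp(c_1Y_t+\frac{c_1}4\int_0^tV^4ds-Ct)$ is then a supermartingale. So $V_t$ and $w_t$ have bounded moments of all orders. By Jensen's inequality, $U=1+N^{-1}\sum_i(V^i)^2$ satisfies

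$$
\|U_t\|_p\le C,\qquad \mathbb E\exp\Big(\lambda\int_0^TU\,dt\Big)\le C_\lambda\quad\text{for all }\lambda>0.\tag{4}
$$

Take two neurons driven by $\mu$ and $\mu'$, with the same initial condition and the same $B$ and $W^y$. Suppose that their external noises satisfy $d\langle W-W'\rangle\le\varepsilon^2dt$. Let $\xi$ be the difference of their states, and put $\Delta^2=(1+V^2)|\mu-\mu'|^2+\varepsilon^2$.

The cubic is one-sided Lipschitz, the coefficients of the equation for $y$ are Lipschitz, and $\mu V-\mu'V'=(\mu-\mu')V+\mu'(V-V')$. Hence

$$
d|\xi|^2\le C(|\xi|^2+\Delta^2)\,dt+dM,\qquad d\langle M\rangle\le C|\xi|^2(|\xi|^2+\Delta^2)\,dt.\tag{5}
$$

For deterministic inputs and $\varepsilon=0$, this gives $\mathbb E|\xi_t|^2\le C\int_0^t|\mu-\mu'|^2ds$. Picard iteration of the map $\mu\mapsto\mathbb Ey$ then yields the existence and uniqueness of the mean-field neuron.

We use (5) through the following form of Gronwall's lemma. Suppose that $R\ge0$, $R_0=0$ and

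$$
dR\le CU(R+\rho)\,dt+dM,\qquad d\langle M\rangle\le CUR(R+\rho)\,dt,\tag{6}
$$

where $\rho\geq 0$ and $\|\rho_t\|_p\le C_p\rho_*$ for all $p$. Then $\|R_t\|_p\le C\rho_*$ for all $p$. Indeed, Itô's formula and Young's inequality give

$$
\mathbb E\big[e^{-C\int_0^tU}R_t^{2p}\big]\le C\,\mathbb E\int_0^tU\rho^{2p}ds,
$$

and the claim follows from (4) and the Cauchy-Schwarz inequality.

Couple neuron $i$ with a mean-field neuron $(\bar V^i,\bar w^i,\bar y^i)$ having the same initial condition and noises. Put $\delta=m^N-m$.

We also consider the network in which one noise $W^j$ is replaced by $\cos\varepsilon\,W^j+\sin\varepsilon\,\tilde W^j$, with $\tilde W^j$ an independent Brownian motion. We write $[Z]$ for the resulting change in a quantity $Z$, and set $\varepsilon_{ij}=\varepsilon(\mathbf 1_{i=j}+N^{-1/2})$.

**Lemma 7.** *We have*

$$
\|\delta_t\|_p+\big\|(V^i_t,w^i_t,y^i_t)-(\bar V^i_t,\bar w^i_t,\bar y^i_t)\big\|_p\le CN^{-1/2},
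$$

$$
\big\|[\delta_t]\big\|_p\le C\varepsilon/N,\qquad \big\|[(V^i_t,w^i_t,y^i_t)]\big\|_p\le C\varepsilon_{ij}.
$$

*Proof.* The martingales in (5) attached to different neurons are orthogonal.

For the first line, let $\xi^i$ be the coupling errors and $R=\sum_i|\xi^i|^2$. Put $\bar\delta=N^{-1}\sum_i\bar y^i-m$, so that $\|\bar\delta_t\|_p\le CN^{-1/2}$. We have

$$
\delta^2\le2R/N+2\bar\delta^2,\qquad \sum_i\Delta_i^2=NU\delta^2 .
$$

Thus (6) holds with $\rho=N\bar\delta^2$. It follows that $\|R_t\|_p\le C$, which bounds $\delta$. Applying (6) once more, with $R=|\xi^i|^2$ and $\rho=\Delta_i^2$, bounds $\xi^i$.

For the second line, let $\xi^i$ be the change in the state of neuron $i$, and take

$$
R=|\xi^j|^2+N\sum_{i\ne j}|\xi^i|^2 .
$$

Then $[\delta]^2\le2R/N^2$, so that $\Delta_j^2+N\sum_{i\ne j}\Delta_i^2\le2UR+\varepsilon^2$. Thus (6) holds with $\rho=\varepsilon^2$, and $\|R_t\|_p\le C\varepsilon^2$. Both estimates follow. ∎

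### A.2 Anticipating shifts

We need to bound the effect of a non-adapted shift of Brownian motion, using first derivatives only. The proof below combines the Gaussian change of variables of Ramer [14] with the Lusin-Lipschitz argument of Ambrosio, Bruè and Trevisan [1]. Measuring derivatives by a rotation of the noise is as in [7].

**Lemma 8.** *Let $W$ be a $k$-dimensional Brownian motion and $\Xi$ an independent random element. Let $\theta$ be a function of $(\Xi,W)$ with values in $H=L^2([0,T];\mathbb R^k)$. Denote by $[\theta]_j$ its change when $W^j$ is rotated by the angle $\varepsilon$ as above. Suppose that*

$$
\mathbb E|\theta|_H^2+\sum_{j=1}^k\liminf_{\varepsilon\to0}\varepsilon^{-2}\,\mathbb E\big|[\theta]_j\big|_H^2\le K^2 .
$$

*Then the total variation distance between the laws of $(\Xi,W+\int_0^\cdot\theta\,ds)$ and $(\Xi,W)$ is at most $CK$, for a universal constant $C$.*

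*Proof.* By conditioning, Fatou's lemma and Jensen's inequality, we may omit $\Xi$.

Expand $\theta$ in Hermite polynomials of the Gaussian coordinates of $W^1,\dots,W^k$. A term of degree $q$ in $W^j$ contributes its squared norm times $2(1-\cos^q\varepsilon)\sim q\varepsilon^2$ to $\mathbb E|[\theta]_j|_H^2$. So $K^2$ bounds the squared first-order Gaussian Sobolev norm of $\theta$.

Truncating the expansion and projecting the values on finitely many coordinates does not increase this norm. Moreover, $d_{TV}$ is lower semicontinuous under weak convergence. It therefore suffices to treat a map $\mathcal T(x)=x+u(x)$ on $\mathbb R^d$, equipped with the standard Gaussian measure $\gamma$, where $u$ is polynomial and

$$
\int\big(|u|^2+\|\nabla u\|^2\big)\,d\gamma\le K^2\le1 .
$$

Here $\|\cdot\|$ is the Hilbert-Schmidt norm.

Let $P_t$ be the Ornstein-Uhlenbeck semigroup, and define

$$
g_1=\Big(\int_0^\infty|\partial_sP_su|^2ds\Big)^{1/2},\qquad g_2=\sup_{t>0}\big(P_t\|\nabla u\|^{3/2}\big)^{2/3},\qquad g=g_1+2g_2 .
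$$

The Hermite expansion gives $\int g_1^2\,d\gamma=\frac12\int\|\nabla u\|^2d\gamma$. Stein's maximal theorem [15, p. 73] states that, for a symmetric Markov semigroup and $p>1$, the operator $\sup_t|P_t\,\cdot|$ is bounded on $L^p$ with a constant depending only on $p$. Taking $p=4/3$, we obtain $\int g^2d\gamma\le CK^2$.

Given $x\ne x'$, put $t=|x-x'|^2$. The Cauchy-Schwarz inequality gives $|u-P_tu|\le\sqrt t\,g_1$. For $z$ on the segment $[x,x']$, the Mehler kernels at $z$ and at $x$ differ by a Gaussian translation of squared length at most $t/(e^{2t}-1)\le1/2$. Hölder's inequality with exponents $3/2$ and $3$ then gives

$$
\|\nabla P_tu(z)\|\le P_t\|\nabla u\|(z)\le e^{1/2}g_2(x).
$$

Combining these bounds,

$$
|u(x)-u(x')|\le|x-x'|\,\big(g(x)+g(x')\big).
$$

So $\mathcal T$ is injective on $G=\{g\le1/4\}$, and $\gamma(G^c)\le CK^2$.

On $G$ we have $\|\nabla u\|\le1/8$, hence $\log\det(\mathrm{Id}+\nabla u)\ge\operatorname{div}u-\|\nabla u\|^2$. For a Borel set $E$, the change of variables formula and the inequality $e^s\ge1+s$ give

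$$
\begin{aligned}
\gamma(E)&\ge\int_{G\cap\mathcal T^{-1}E}\det(\mathrm{Id}+\nabla u)\,e^{-x\cdot u-|u|^2/2}\,d\gamma\\
&\ge\gamma(\mathcal T^{-1}E)-CK^2-\int|x\cdot u-\operatorname{div}u|\,d\gamma .
\end{aligned}
$$

Gaussian integration by parts yields

$$
\int(x\cdot u-\operatorname{div}u)^2d\gamma=\int\big(|u|^2+\operatorname{tr}((\nabla u)^2)\big)d\gamma\le K^2 .
$$

Thus $\gamma(\mathcal T^{-1}E)-\gamma(E)\le CK$ for every $E$. ∎

### A.3 The upper bound

We modify each recorded trajectory between the sampling times, so that it becomes a mean-field trajectory driven by a shifted noise. Fix $i\le k$ and omit this index. Put

$$
\mathcal E_t=\exp\Big(\sigma_J\int_0^tm\,dB-\frac{\sigma_J^2}2\int_0^tm^2ds\Big),\qquad M_t=\sigma_J\int_0^t\mathcal E^{-1}\delta\,V\,dB .
$$

Both $\mathcal E$ and $\mathcal E^{-1}$ have bounded moments of all orders. By Itô's formula,

$$
\frac{V_t}{\mathcal E_t}=V_0+\int_0^t\mathcal E^{-1}\big(f(s,V,w,m^N)-\sigma_J^2m\,\delta\,V\big)ds+\sigma\int_0^t\mathcal E^{-1}dW+M_t .
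$$

Let $L$ be the piecewise linear interpolation of $M$ at $0,t_1,\dots,t_n$, and set $\hat V=V-\mathcal E(M-L)$. Then $\hat V=V$ at every sampling time. Let $\hat w$ solve the recovery equation with input $\hat V$ and $\hat w_0=w_0$. Define $\theta$ by

$$
\sigma\theta=\mathcal E\dot L+f(t,V,w,m^N)-f(t,\hat V,\hat w,m)-\sigma_J^2m\,\delta\,V .\tag{7}
$$

With this choice,

$$
\frac{\hat V_t}{\mathcal E_t}=V_0+\int_0^t\mathcal E^{-1}f(s,\hat V,\hat w,m)\,ds+\sigma\int_0^t\mathcal E^{-1}(dW+\theta\,ds).\tag{8}
$$

The mean-field potential $\bar V$ satisfies (8) with $\theta=0$.

Given $V_0$, $w_0$, $\mathcal E$ and the path of the last integral, (8) and the recovery equation form a deterministic locally Lipschitz system. It has at most one solution, which depends measurably on these data. Realise $\int\mathcal E^{-1}dW$ as an almost sure uniform limit of Riemann sums along a deterministic sequence of partitions. Evaluated on $W+\int\theta\,ds$, the same limit gives the last integral in (8), although $\theta$ is not adapted.

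Let $\Xi$ collect the initial conditions and all the noises other than $W=(W^1,\dots,W^k)$. We have shown that one Borel map sends $(\Xi,W)$ to $(\bar V^i)_{i\le k}$, and $(\Xi,W+\int\theta\,ds)$ to $(\hat V^i)_{i\le k}$. It remains to check the hypothesis of lemma 8.

By lemma 7,

$$
\|\delta V^i\|_p\le CN^{-1/2},\qquad \|[\delta V^i]\|_p\le CN^{-1/2}\varepsilon_{ij},\qquad [\mathcal E^i]=0 .
$$

The Burkholder-Davis-Gundy inequality on each sampling interval then gives

$$
\|\dot L^i_t\|_p\le C\sqrt{n/N},\qquad \|M^i_t-L^i_t\|_p\le CN^{-1/2}.
$$

The changes in these two quantities obey the same bounds multiplied by $\varepsilon_{ij}$.

Since $f$ is polynomial in its last three arguments, each term of (7) is one of $\dot L$, $V-\hat V$, $w-\hat w$ or $\delta V$, multiplied by a second factor. This factor has bounded moments, and its change is $O(\varepsilon_{ij})$ in every $L^p$. Therefore

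$$
\|\theta^i_t\|_2\le C\sqrt{n/N},\qquad \|[\theta^i_t]\|_2\le C\sqrt{n/N}\;\varepsilon_{ij}.
$$

As $\sum_{i,j\le k}\varepsilon_{ij}^2\le C\varepsilon^2(k+k^2/N)\le2Ck\varepsilon^2$, lemma 8 applies with $K^2=Ckn/N$. This proves (i).

If $\sigma_J=0$, then $M=0$ and $\hat V=V$ at all times. The same proof then bounds the distance between the laws of $k$ whole trajectories by $C\sqrt{k/N}$.

### A.4 The lower bound

We show that the record locates the fluctuation $\eta=\sqrt N\,\delta_T$, and that the law of $\eta$ is spread out. For the second point we freeze the coefficients, as in Fournier and Printems [6].

**Lemma 9.** *Let $Y$ be a real Itô process with martingale part $\int\mathbf c\cdot d\mathbf W$, where $\mathbf W$ is a vector Brownian motion. For $0<s\le t$, put*

$$
e=s^{-1/2}\big(Y_t-Y_{t-s}-\mathbf c_{t-s}\cdot(\mathbf W_t-\mathbf W_{t-s})\big).
$$

*Then for all $\rho>0$,*

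$$
\sup_x\mathbb P\big(|Y_t-x|\le\rho\sqrt s\big)\le\mathbb P(|e|>\rho)+\mathbb P(|\mathbf c_{t-s}|^2<\rho)+2\sqrt\rho .
$$

*Proof.* Given the past at time $t-s$, the variable $s^{-1/2}Y_t-e$ is Gaussian with variance $|\mathbf c_{t-s}|^2$. When this variance is at least $\rho$, an interval of length $4\rho$ has probability at most $2\sqrt\rho$. ∎

For any potential in (1) under (H1), $|\mathbf c|$ is bounded below, and $e\to0$ in probability as $s\to0$ by continuity of the coefficients. So $V^i_t$ has no atom for $t>0$, as was used in corollary 5.

We return to (H3). For $Y=V^i$ and $Y=\bar V^i$ we have $\|e\|_2\le C\sqrt s$. Taking $s=\rho^4$ shows that $\mathbb P(|Y_T|\le\rho)\to0$ as $\rho\to0$, uniformly in $N$.

For identically distributed $Z_i\ge0$, Markov's inequality gives

$$
\mathbb P\big(\text{average of the }Z_i\le\rho\big)\le2\,\mathbb P(Z_1\le2\rho).\tag{9}
$$

Hence averages of $(V^i_T)^2$, or of $(\bar V^i_T)^2$, over any nonempty set of neurons are uniformly bounded away from $0$ in probability.

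Next take $Y=\sqrt N\delta$. Its drift is bounded in every $L^p$, by lemma 7 and the usual moment bound for sums of independent variables. Its diffusion vector is $\mathbf c=N^{-1/2}(\sqrt{A(V^j,y^j)})_{j\le N}$, which is bounded and satisfies $\|\mathbf c_t-\mathbf c_s\|_2\le C|t-s|^{1/2}$. Again $\|e\|_2\le C\sqrt s$.

Since $A\ge a_d\,y\,\chi(y)^2$, the tightness noted in section 2.1 and (9) show that $|\mathbf c_t|^2$ is uniformly bounded away from $0$ in probability. Lemma 9 gives

$$
\varrho(\varepsilon):=\sup_N\,\sup_x\,\mathbb P(|\eta-x|\le\varepsilon)\longrightarrow0\qquad(\varepsilon\to0).\tag{10}
$$

*The estimator.* We use squared increments, as is classical for diffusion coefficients [8]. Put

$$
\Lambda=kn/N,\qquad h=T/n,\qquad r=\lceil n\Lambda^{-1/2}\rceil,\qquad \tau=rh .
$$

Since $n\ge\Lambda$, for large $\Lambda$ we have $r<n$ and

$$
r\ge\Lambda^{1/2},\qquad kr/N\ge\Lambda^{1/2},\qquad \tau\le2T\Lambda^{-1/2}.
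$$

Define

$$
\Sigma^i=\frac1\tau\sum_{l=n-r+1}^n\Big((V^i_{t_l}-V^i_{t_{l-1}})^2-h\big(\sigma^2+\sigma_J^2m_{t_{l-1}}^2(V^i_{t_{l-1}})^2\big)\Big),
$$

and define $\bar\Sigma^i$ in the same way from $\bar V^i$.

Suppose that two Itô processes have coefficients bounded in $L^4$ by $K$ and $K'$ respectively. The product of their increments over one step is the sum of three terms: the increment of their covariation, a martingale difference of size $O(KK'h)$, and a remainder of size $O(KK'h^{3/2})$. The sizes are in $L^2$.

Apply this with both processes equal to $\bar V^i$. As $m^2(\bar V^i)^2$ is $\frac12$-Hölder in time in $L^2$, we get $\|\bar\Sigma^i\|_2\le Cr^{-1/2}$.

Apply it next to $V^i-\bar V^i$ and $V^i+\bar V^i$, for which $KK'\le CN^{-1/2}$. Their covariation has density $\sigma_J^2(\Theta+\Theta')$, where

$$
\Theta=(V^i)^2\big((m^N)^2-m^2\big),\qquad \Theta'=m^2\big((V^i)^2-(\bar V^i)^2\big).
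$$

Both $\delta$ and $V^i-\bar V^i$ have values and coefficients of size $O(N^{-1/2})$ in every $L^p$. The increments of $\Theta$ and $\Theta'$ over $[s,t]$ are therefore $O(\sqrt{(t-s)/N})$ in $L^2$.

In $\Sigma^i-\bar\Sigma^i$, the contribution of $\Theta'$ cancels with the subtracted terms up to $O(\sqrt{h/N})$. The time average of $\Theta$ over $[T-\tau,T]$ equals $\Theta_T$ up to $O(\sqrt{\tau/N})$. Thus

$$
\big\|\sqrt N(\Sigma^i-\bar\Sigma^i)-2\sigma_J^2m_T(V^i_T)^2\eta\big\|_2\le C\big(r^{-1/2}+\tau^{1/2}+N^{-1/2}\big)\longrightarrow0.\tag{11}
$$

For $\mathcal G\subset\{1,\dots,k\}$ with $|\mathcal G|\ge k/3$, set

$$
\hat\eta_{\mathcal G}=\frac{\sqrt N\sum_{i\in\mathcal G}(\Sigma^i-\mathbb E\bar\Sigma^1)}{2\sigma_J^2m_T\sum_{i\in\mathcal G}(V^i_T)^2},
$$

with the value $0$ if the denominator vanishes. This is a function of the samples of the neurons in $\mathcal G$.

The $\bar\Sigma^i$ are i.i.d., so $\sqrt N$ times their centred average over $\mathcal G$ has $L^2$ norm at most $C\sqrt{N/(kr)}\to0$. Combine this with (11) and the lower bound on the denominators. In the network, $\hat\eta_{\mathcal G}-\eta\to0$ in probability. Under $\mathsf Q_n^{\otimes k}$, the same statistic tends to $0$ in probability.

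*The tests.* Take $\mathcal G=\{1,\dots,k\}$. The event $\{|\hat\eta_{\mathcal G}|\le\varepsilon\}$ has probability tending to $1$ under $\mathsf Q_n^{\otimes k}$. In the network its probability is at most $\varrho(2\varepsilon)+o(1)$. By (10), the first assertion of (ii) follows.

If $k\ge2$, take two disjoint groups of size $\lfloor k/2\rfloor$, with estimators $\hat\eta_1$ and $\hat\eta_2$. Under any product measure $\nu$ these are independent. For $\rho,\varepsilon>0$, let

$$
\mathcal H=\{x:\nu(|\hat\eta_2-x|\le\varepsilon)>\rho\},\qquad E=\{|\hat\eta_1-\hat\eta_2|\le\varepsilon,\ \hat\eta_1\notin\mathcal H\}.
$$

Then $\nu(E)\le\rho$. A subset of $\mathcal H$ whose points are more than $2\varepsilon$ apart has at most $1/\rho$ elements. So $\mathcal H$ is covered by at most $1/\rho$ intervals of radius $2\varepsilon$. Consequently

$$
\mathsf P^N_{k,n}(E^c)\le\sum_{l=1}^2\mathbb P\big(|\hat\eta_l-\eta|>\varepsilon/2\big)+\frac{\varrho(3\varepsilon)}\rho ,
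$$

and the right side does not depend on $\nu$. Let $N$ and $\Lambda$ tend to infinity, then $\varepsilon\to0$, and finally $\rho\to0$. This proves the second assertion of (ii). ∎
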